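# Consistency of the k-nearest neighbor classifier for arbitrary random fields: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the random fields on which the k-nearest neighbor rule is universally consistent. For a field with identically distributed sites, we show that consistency for all features and labels derived from the field is equivalent to a law of large numbers for rare events. No mixing, stationarity or density is assumed, and the criterion also says how fast k must grow. We then prove strong consistency, uniformly in k and under Stone's conditions alone, for two classes of fields. The first consists of all α-mixing fields, with no mixing rate and no stationarity. The second consists of the stationary ergodic fields with conditional densities, which need not be mixing.

**Keywords** Bayes risk · random field · k-nearest neighbor rule · universal consistency · ergodicity · long-range dependence.

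**Mathematics Subject Classification (2010)** 62H11 · 62G08 · 62G20

## 1 Introduction

Soil maps, satellite images and field trials produce labeled observations that may remain dependent over long distances. For independent data, Stone [20] proved that the k-nearest neighbor rule is consistent for every distribution, and strong consistency is treated in [9,10]. Some restriction on the dependence is unavoidable, since no rule is consistent for all stationary ergodic sequences [18].

The work closest to ours is that of Younso, Kanaya and Azhari [21]. They consider fields on $\mathbb Z^N$ whose features have a density. They prove consistency when $\alpha(t)=O(t^{-\theta})$ with $\theta>N$ and $k$ grows faster than the square root of the sample size. For strong consistency they add stationarity, β-mixing and a summability condition.

A kernel-weighted spatial rule is studied in [1] under polynomial mixing and smoothness assumptions, again with $k$ above the square root of the sample size. Bouka [3] obtains rates for functional regression under polynomially decaying, possibly long-range, dependence, assuming a Hölder regression function and errors independent of the covariates. For mixing sequences see [14,11]. Online consistency is proved in [2] for uniformly absolutely continuous instance processes, with each label drawn afresh from a fixed conditional law.

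These papers give sufficient conditions. We give one that is necessary and sufficient. The idea of characterizing the processes that permit learning appears in Hanneke [13], who asks whether some rule succeeds. Here the rule is fixed.

For $\mathbf n\in(\mathbb N^*)^N$, let $\mathcal I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$ and $\hat{\mathbf n}=n_1\cdots n_N$. The notation $\mathbf n\to\infty$ means $\min_l n_l\to\infty$. Let $Z=\{Z_{\mathbf i}\}_{\mathbf i\in\mathbb Z^N}$ take values in a standard Borel space, each $Z_{\mathbf i}$ having law $\nu$. A data field is *derived from* $Z$ if
$$(X_{\mathbf i},Y_{\mathbf i})=\varphi(Z_{\mathbf i},U_{\mathbf i})\in\mathbb R^d\times\{0,1\},$$
where $\varphi$ is measurable and the $U_{\mathbf i}$ are i.i.d. uniform on $[0,1]$ and independent of $Z$. Thus features and labels are possibly noisy measurements of the field. The choice $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$ is always allowed.

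As in the proofs of [21], the risk is evaluated on a pair $(X,Y)$ distributed as $(X_{\mathbf i},Y_{\mathbf i})$ and independent of the sample. Let $\mu$ be the law of $X$, let $\eta(x)=\mathbb E(Y|X=x)$, and let $L^*=\mathbb E\min\{\eta(X),1-\eta(X)\}$ be the Bayes risk.

Since $\mu$ is arbitrary, we break distance ties as in [9]. Take further independent uniform variables $T,T_{\mathbf i}$, and put $W=(X,T)$ and $W_{\mathbf i}=(X_{\mathbf i},T_{\mathbf i})$. Their law is $m=\mu\otimes\lambda$, with $\lambda$ the Lebesgue measure on $[0,1]$. For $w=(x,u)$ and $w'=(x',u')$ set
$$D_w(w')=(\|x'-x\|,|u'-u|).$$
Rank the sites of $\mathcal I_{\mathbf n}$ by the lexicographic order of $D_w(W_{\mathbf i})$, using a fixed order for any remaining ties. Let $\eta_{\mathbf n,k}(w)$ be the average label of the first $k$ sites. The classifier is
$$g_{\mathbf n,k}=\mathbb 1\{\eta_{\mathbf n,k}>1/2\},$$
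and $L_{\mathbf n,k}$ is the conditional probability that $g_{\mathbf n,k}(W)\ne Y$ given the pairs $(W_{\mathbf i},Y_{\mathbf i})$. In the absence of distance ties this is the rule of [21].

Stone's conditions on $k=k(\mathbf n)$ are
$$k\to\infty\quad\text{and}\quad k/\hat{\mathbf n}\to0.\tag{1}$$
The rule is *consistent* if $\mathbb EL_{\mathbf n,k}\to L^*$. We call it *uniformly strongly consistent* if, with probability one,
$$\lim_{K\to\infty}\ \sup\{L_{\mathbf n,k}-L^*:\ \min_l n_l\ge K,\ K\le k\le\hat{\mathbf n}/K\}=0.\tag{2}$$
Property (2) gives $L_{\mathbf n,k}\to L^*$ almost surely for every $k$ satisfying (1). This remains true if $k$ depends on the data, for instance through cross-validation over $[\log\hat{\mathbf n},\hat{\mathbf n}/\log\hat{\mathbf n}]$.

## 2 Dependence conditions

Let $\nu_{\mathbf n}$ be the empirical measure of $\{Z_{\mathbf i}:\mathbf i\in\mathcal I_{\mathbf n}\}$. Let $\kappa=\kappa(\mathbf n)\in[1,\hat{\mathbf n}]$ satisfy $\kappa/\hat{\mathbf n}\to0$. All sets and partitions below are measurable.

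**Condition $(R_\kappa)$.** For every $\epsilon>0$ there is a constant $K$ with the following property. Whenever $\min_l n_l$ is large enough, there is a set $G_{\mathbf n}$ with $\nu(G_{\mathbf n})\ge1-\epsilon$ such that
$$\mathbb E|\nu_{\mathbf n}(A)-\nu(A)|\le\epsilon\,\nu(A)+K\kappa/\hat{\mathbf n}\qquad\text{for all }A\subset G_{\mathbf n}.\tag{3}$$

In words, outside a small exceptional set, an event expected many more than $\kappa$ times occurs about as often as expected. For a finite partition $\mathcal P$ with $|\mathcal P|$ cells we also write
$$\delta_{\mathbf n}(\mathcal P)=\mathbb E\sum_{A\in\mathcal P}|\nu_{\mathbf n}(A)-\nu(A)|.$$

We use the mixing coefficients of [21]. For σ-algebras $\mathcal A,\mathcal C$, let $\alpha(\mathcal A,\mathcal C)$ be the supremum of $|\mathbb P(A\cap C)-\mathbb P(A)\mathbb P(C)|$ over $A\in\mathcal A$ and $C\in\mathcal C$. Set
$$\alpha(t)=\sup\alpha\big(\sigma(Z_{\mathbf i},\mathbf i\in E),\sigma(Z_{\mathbf i},\mathbf i\in E')\big),$$
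the supremum being over finite sets $E,E'$ at distance at least $t$. The field is α-mixing if $\alpha(t)\to0$. The coefficient $\beta(t)$ is defined in the same way from absolute regularity. Note that $E$ and $E'$ may be interlaced, also when $N=1$.

Our last coefficient concerns strictly stationary fields. Order $\mathbb Z^N$ lexicographically. For an integer $t\ge1$, let $Q_{\mathbf i}$ be the conditional law of $Z_{\mathbf i}$ given $\{Z_{\mathbf j}:\mathbf j\in\mathbf i+t\mathbb Z^N,\ \mathbf j<\mathbf i\}$. Define
$$s(t)=\mathbb E\big(\text{mass of the part of }Q_{\mathbf 0}\text{ that is singular with respect to }\nu\big).$$
The singular mass is at most $\sup_A|Q_{\mathbf 0}(A)-\nu(A)|$, so $s(t)\le\beta(t)$.

Unlike $\beta(t)$, the coefficient $s(t)$ does not measure decay of dependence. It vanishes as soon as $Q_{\mathbf 0}$ almost surely has a density with respect to some fixed σ-finite measure $\rho$. Indeed, in that case $\nu=\mathbb EQ_{\mathbf 0}\ll\rho$, and $\{d\nu/d\rho=0\}$ is almost surely $Q_{\mathbf 0}$-null.

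## 3 Preliminary lemmas and main results

The first lemma is due to Dehling and Philipp [8]. It also follows from the scalar covariance inequality and Grothendieck's inequality.

**Lemma 1** *If $V,V'$ are bounded random elements of a separable Hilbert space, then*
$$|\mathbb E\langle V,V'\rangle-\langle\mathbb EV,\mathbb EV'\rangle|\le10\,\|V\|_\infty\|V'\|_\infty\,\alpha(\sigma(V),\sigma(V')).$$

The next two lemmas are versions of the geometric arguments of [9] and [10, Chapter 11]. Let $\gamma_d$ be a number of Borel cones that cover $\mathbb R^d\setminus\{0\}$ and within each of which all angles are less than $\pi/3$. Put $\gamma=\gamma_d+2$. For $0<a\le1$ define
$$R(w,w')=m\{w'':D_w(w'')\le D_w(w')\},\qquad B(w,a)=\{w':R(w,w')\le a\}.$$

**Lemma 2** *For all $w$ we have $m(B(w,a))=a$. For all $w'$ we have $m\{w:w'\in B(w,a)\}\le\gamma a$.*

Let $\xi_{\mathbf i}=(Z_{\mathbf i},U_{\mathbf i},T_{\mathbf i})$, with law $\pi=\nu\otimes\lambda\otimes\lambda$ and empirical measure $\pi_{\mathbf n}$. Regard $W_{\mathbf i}$ and $Y_{\mathbf i}$ as functions of $\xi_{\mathbf i}$, and put
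$$H^0_a(w,\xi)=a^{-1}\mathbb 1\{W(\xi)\in B(w,a)\},\qquad H^1_a(w,\xi)=Y(\xi)H^0_a(w,\xi).$$
The symbol $H_a$ stands for either kernel. By Lemma 2,
$$0\le H_a\le1/a,\qquad\int H_a(w,\xi)\,\pi(d\xi)\le1,\qquad\int H_a(w,\xi)\,m(dw)\le\gamma.\tag{4}$$
We write $\|\cdot\|_p$ for the norm of $L^p(m)$. For a signed measure $P$ with total variation norm $\|P\|$, let $PH_a=\int H_a(\cdot,\xi)P(d\xi)$. Then $\|PH_a\|_1\le\gamma\|P\|$.

**Lemma 3** *Let $\Delta^j_{\mathbf n,k}=\|(\pi_{\mathbf n}-\pi)H^j_{k/\hat{\mathbf n}}\|_1$. There is a function $b$, depending only on the law of $(X,Y)$, such that $b(a)\to0$ as $a\to0$ and*
$$0\le L_{\mathbf n,k}-L^*\le2b(k/\hat{\mathbf n})+2\Delta^0_{\mathbf n,k}+2\Delta^1_{\mathbf n,k}.$$

The remaining lemmas control the stochastic terms.

**Lemma 4** *If $I$ consists of $r$ sites at mutual distances at least $t\ge1$, then*
$$\mathbb E\Big\|\sum_{\mathbf i\in I}\big(H_a(\cdot,\xi_{\mathbf i})-\pi H_a\big)\Big\|_1\le2\sqrt{r/a}+40\gamma r\alpha(t).$$

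**Lemma 5** *Let $\zeta_1,\dots,\zeta_r$ be martingale differences in $L^2(m)$ with $\|\zeta_l\|_1\le2\gamma$ and $|\zeta_l|\le1/a$. Then, for $y>0$,*
$$\mathbb P\big(\|\zeta_1+\dots+\zeta_r\|_1>2\sqrt{\gamma r/a}+y\big)\le\exp\big(-y^2/(8\gamma^2r)\big).$$

We now state the main result. It assumes only that the $Z_{\mathbf i}$ have a common law.

**Theorem 1** *The following statements are equivalent.*

*(a) For every $d$ and every data field derived from $Z$, the rule is consistent whenever*
$$k/\kappa\to\infty\quad\text{and}\quad k/\hat{\mathbf n}\to0.\tag{5}$$

*(b) The same holds for the derived data fields in which $d=1$, $X$ is uniform on $[0,1]$, and $Y$ is independent of $X$.*

*(c) $\delta_{\mathbf n}(\mathcal P_{\mathbf n})\to0$ for all finite partitions $\mathcal P_{\mathbf n}$ with $\kappa|\mathcal P_{\mathbf n}|/\hat{\mathbf n}\to0$.*

*(d) $Z$ satisfies $(R_\kappa)$.*

With $\kappa=1$, Theorem 1 identifies the fields on which Stone's theorem holds. With $\kappa=\sqrt{\hat{\mathbf n}}$, it replaces the hypotheses of [21, Theorem 1] by a necessary and sufficient one.

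Necessity refers to all derived data, not to a single choice of $\varphi$. Bounds on mixing coefficients pass to derived fields. Any hypothesis that has this property and guarantees consistency under (5) must therefore imply $(R_\kappa)$.

Theorem 1 concerns convergence in mean. The next two theorems give two classes of fields satisfying $(R_1)$ on which the convergence is almost sure.

**Theorem 2** *Suppose that $\alpha(t)\to0$. Then the rule is uniformly strongly consistent for every data field derived from $Z$. Moreover, for all $\mathbf n$, all $k\le\hat{\mathbf n}$ and all integers $t\ge1$,*
$$\mathbb EL_{\mathbf n,k}-L^*\le2b(k/\hat{\mathbf n})+8\sqrt{t^N/k}+160\gamma\alpha(t).\tag{6}$$

Theorem 2 contains both theorems of [21]. It removes the mixing rate, the density, stationarity, β-mixing, the summability condition and the requirement $k/\sqrt{\hat{\mathbf n}}\to\infty$. Removing β-mixing matters, because for $N\ge2$ a stationary field with $\beta(t)\to0$ has a finite range of dependence [4].

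For stationary fields, convergence in mean could also be deduced from Bradley's results on maximal correlation [5,6]. Our proof borrows the random splitting of the index set used for moment inequalities in [5,7], and combines it with a recursion on quantiles.

**Theorem 3** *Suppose that $Z$ is strictly stationary and $\inf_t s(t)=0$. The following statements are equivalent.*

*(i) $\nu_{\mathbf n}(A)\to\nu(A)$ in probability for each fixed set $A$.*

*(ii) The rule is consistent under (1) for every data field derived from $Z$.*

*(iii) The rule is uniformly strongly consistent for every data field derived from $Z$.*

*In particular, all three hold if $Z$ is ergodic.*

For fields with conditional densities, then, the ordinary law of large numbers is all that is needed. Centering at conditional laws given the past goes back to Györfi [12] in density estimation. In contrast with the online setting of [2], absolute continuity need not be uniform, and the labels may be dependent given the features.

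## 4 Examples

**Example 1 (Gaussian fields with long memory).** Let $Z$ be a Gaussian field with each $Z_{\mathbf i}$ standard normal in $\mathbb R^q$. Suppose that $\sup_{\|\mathbf i-\mathbf j\|\ge t}\|\operatorname{cov}(Z_{\mathbf i},Z_{\mathbf j})\|\to0$, however slowly.

Take a ball $G$ with $\nu(G)\ge1-\epsilon$. If $t$ is a large integer and $\|\mathbf i-\mathbf j\|\ge t$, the density of $(Z_{\mathbf i},Z_{\mathbf j})$ with respect to $\nu\otimes\nu$ is at most $1+\epsilon^2$ on $G\times G$. Hence, for $A\subset G$,
$$\operatorname{var}\nu_{\mathbf n}(A)\le\epsilon^2\nu(A)^2+(2t)^N\nu(A)/\hat{\mathbf n}.$$
It follows that $\mathbb E|\nu_{\mathbf n}(A)-\nu(A)|\le2\epsilon\nu(A)+(2t)^N/(\epsilon\hat{\mathbf n})$, so $(R_1)$ holds.

This includes scalar stationary fields with covariance asymptotic to $\|\mathbf i\|^{-\theta}$, where $0<\theta<N$. For these, $\alpha(t)$ takes its largest possible value $1/4$ for every $t$. To see this, note that the sum over the $r$ points of $t\mathbb Z^N$ in a large cube has variance of larger order than $r$. By averaging over signs, it splits as $S'+S''$ with $\operatorname{var}(S'-S'')\le r$. The correlation of $S'$ and $S''$ then tends to one, so $\mathbb P(S'>0,S''>0)\to1/2$.

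**Example 2 (noisy ergodic fields and Gibbs fields).** Let $\{(S_{\mathbf i},Y_{\mathbf i})\}$ be any stationary ergodic field in $\mathbb R^d\times\{0,1\}$. Let $X_{\mathbf i}=S_{\mathbf i}+\varepsilon_{\mathbf i}$, where the errors are i.i.d., have a density, and are independent of that field. Then $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$ is ergodic. The law $Q_{\mathbf 0}$ is a convolution with the error law in its first coordinate, so $s(1)=0$ and (2) holds.

The same conclusion holds for data derived from any stationary ergodic Gibbs field, at any temperature. The law of one site given all the others has a density with respect to the reference measure, and so does its mixture $Q_{\mathbf 0}$.

**Example 3 (row and column effects).** Let $N=2$ and $Z_{(i,j)}=(V_i,V'_j)$, with all $V_i,V'_j$ independent and uniform on $[0,1]$. Then $(R_\kappa)$ holds if and only if $\liminf\kappa/\max(n_1,n_2)>0$.

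Sufficiency follows from $\operatorname{var}\nu_{\mathbf n}(A)\le(n_1+n_2)\nu(A)/\hat{\mathbf n}$. For necessity, suppose by symmetry that $\kappa/n_2\to0$ along a sequence. Cut the first coordinate into $2n_1$ equal cells. At least half of them are empty, so (c) fails. On squares, the exact threshold is thus $\sqrt{\hat{\mathbf n}}$.

**Example 4 (dependence between pairs).** Put $\kappa=1+\hat{\mathbf n}^{-1}\sum_{\mathbf i\ne\mathbf j\in\mathcal I_{\mathbf n}}\alpha(\sigma(Z_{\mathbf i}),\sigma(Z_{\mathbf j}))$, and suppose that $\kappa/\hat{\mathbf n}\to0$. Apply Lemma 1 to the unit vectors $(\mathbb 1_A(Z_{\mathbf i}))_{A\in\mathcal P}$, in the spirit of Rio's bounds for density estimators [19]. The Cauchy–Schwarz inequality gives $\delta_{\mathbf n}(\mathcal P)^2\le10\kappa|\mathcal P|/\hat{\mathbf n}$, so (c) holds. In particular, for identically distributed data, (1) suffices for consistency under the size-dependent mixing conditions of [1].

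## 5 Proofs

Throughout, $\Delta_{\mathbf n,k}$ denotes either $\Delta^0_{\mathbf n,k}$ or $\Delta^1_{\mathbf n,k}$.

**Proof of Lemma 2** Fix $w=(x,u)$. Let $F$ be the distribution function of $\varrho=\|X-x\|$, and let $F_u$ be that of $|T-u|$. Then
$$R(w,W)=F(\varrho-)+F_u(|T-u|)\,\big(F(\varrho)-F(\varrho-)\big).$$
The variable $F_u(|T-u|)$ is uniform and independent of $\varrho$. So $R(w,W)$ is a randomized probability integral transform, and is uniform. This proves the first claim.

Now fix $w'=(x',u')$. Cover $\mathbb R^d\times[0,1]$ by $\gamma$ regions, each carrying a function $\ell$:

- the $\gamma_d$ regions in which $x-x'\ne0$ lies in a given cone, with $\ell(w)=\|x-x'\|$;
- the regions $\{x=x',u\ge u'\}$ and $\{x=x',u\le u'\}$, with $\ell(w)=|u-u'|$.

If $w,w''$ lie in one region $C$ and $\ell(w'')\le\ell(w)$, then $D_w(w'')\le D_w(w')$. In a cone this holds because the law of cosines gives $\|x''-x\|<\|x'-x\|$. In the other two regions it is immediate.

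Hence, for each $w\in C$ with $R(w,w')\le a$, the set $\{w''\in C:\ell(w'')\le\ell(w)\}$ has measure at most $a$. A countable increasing union of these sets covers all such $w$. Summing over the regions gives the second claim. □

**Proof of Lemma 3** By [10, Theorem 2.2], $0\le L_{\mathbf n,k}-L^*\le2\|\eta_{\mathbf n,k}-\eta\|_1$. Put $a=k/\hat{\mathbf n}$. The sites with $W_{\mathbf i}\in B(w,a)$ form an initial segment of the ranking at $w$, of length $k\,\pi_{\mathbf n}H_a^0(w)$. Since $\pi H^0_a=1$,
$$|\eta_{\mathbf n,k}-\pi_{\mathbf n}H^1_a|\le|\pi_{\mathbf n}H_a^0-\pi H_a^0|.$$
The inequality follows with $b(a)=\|P_a\eta-\eta\|_1$, where $P_af(w)=a^{-1}\int_{B(w,a)}f\,dm$.

Let $x$ be in the support of $\mu$ and let $\epsilon>0$. If $a<\mu\{x':\|x'-x\|\le\epsilon\}$, then $B(w,a)\subset\{\|x'-x\|\le\epsilon\}$. Thus $P_af\to f$ in $L^1(m)$ for bounded continuous functions $f$ of $x$. These functions are dense in $L^1(\mu)$, and $\|P_af\|_1\le\gamma\|f\|_1$ by Lemma 2. Therefore $b(a)\to0$. □

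**Proof of Lemma 4** We first check that the field $\xi$ has the same coefficient $\alpha(t)$ as $Z$. Two events determined by $\xi$ on disjoint sets $E,E'$ are conditionally independent given $Z$. Their conditional probabilities are $[0,1]$-valued functions of $Z$ on $E$ and on $E'$ respectively. If $E,E'$ are at distance at least $t$, integration over level sets bounds the covariance of these functions by $\alpha(t)$ in absolute value.

Put $\bar H_{\mathbf i}=H_a(\cdot,\xi_{\mathbf i})-\pi H_a$. By (4), $\|\bar H_{\mathbf i}\|_1\le2\gamma$ and $\mathbb E\|\bar H_{\mathbf i}\|_2^2\le1/a$. The average of $\mathbb E\|\sum_I\pm\bar H_{\mathbf i}\|_2^2$ over all choices of signs is therefore at most $r/a$. So $I$ splits into two deterministic parts, of sizes $r'$ and $r''$, whose sums satisfy
$$\mathbb E\|S'-S''\|_1\le\sqrt{r/a}.$$

Define $\Psi f(w,y)=\mathbb 1\{f(w)>y\}-\mathbb 1\{0>y\}$, an element of $L^2(m(dw)\,dy)$. This classical embedding satisfies $\Psi0=0$ and $\|\Psi f-\Psi g\|^2=\|f-g\|_1$. Let $\tilde S''$ be a copy of $S''$ independent of $S'$. Expanding the squares and using Lemma 1,
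$$\begin{aligned}\mathbb E\|S'-\tilde S''\|_1-\mathbb E\|S'-S''\|_1&=2\big(\mathbb E\langle\Psi S',\Psi S''\rangle-\langle\mathbb E\Psi S',\mathbb E\Psi S''\rangle\big)\\&\le20\alpha(t)\sqrt{2\gamma r'}\sqrt{2\gamma r''}\le20\gamma r\alpha(t).\end{aligned}$$
Both sums are centered. By Jensen's inequality, each of $\mathbb E\|S'\|_1$ and $\mathbb E\|S''\|_1$ is at most $\mathbb E\|S'-\tilde S''\|_1$. Adding the two bounds proves the lemma. □

**Proof of Lemma 5** Let $c=\sqrt{\gamma r/a}$ and $\phi(x)=\sqrt{x^2+c^2}$, so that $|\phi'|\le1$ and $\phi''\le1/c$. Put $S_l=\zeta_1+\dots+\zeta_l$. Taylor's formula gives
$$\|S_r\|_1\le\int\phi(S_r)\,dm\le c+\sum_{l=1}^r\int\phi'(S_{l-1})\zeta_l\,dm+\frac1{2c}\sum_{l=1}^r\|\zeta_l\|_2^2.$$
Since $\|\zeta_l\|_2^2\le2\gamma/a$, the last term is at most $c$. The middle term is a real martingale with increments bounded by $2\gamma$. The Azuma–Hoeffding inequality (see [16]) completes the proof. □

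**Proof of Theorem 1** Clearly (a) implies (b).

*(b) implies (c).* Suppose that (c) fails. Then there are $c\in(0,1)$, distinct $\mathbf n_j\to\infty$ and partitions $\mathcal P_j$ with
$$\delta_{\mathbf n_j}(\mathcal P_j)\ge6c,\qquad e_j:=\kappa(\mathbf n_j)|\mathcal P_j|/\hat{\mathbf n}_j\to0.$$
Refining a partition does not decrease $\delta_{\mathbf n}$. Pass to a sparse enough subsequence and replace $\mathcal P_j$ by $\mathcal P_1\vee\dots\vee\mathcal P_j$. Both properties are preserved, and the partitions are now nested. We discard their null cells.

Set $k_j=\lceil\kappa(\mathbf n_j)/\sqrt{e_j}\rceil$. Then
$$k_j/\kappa(\mathbf n_j)\to\infty,\qquad k_j|\mathcal P_j|/\hat{\mathbf n}_j\to0.\tag{7}$$
Take $k(\mathbf n_j)=k_j$ for large $j$, and $k(\mathbf n)=\lceil\sqrt{\kappa\hat{\mathbf n}}\rceil$ for all other $\mathbf n$. This sequence satisfies (5).

We next construct the data. Assign to the cells $A\in\mathcal P_1$ consecutive closed intervals $I(A)\subset[0,1]$ of lengths $\nu(A)$. Subdivide these intervals according to $\mathcal P_2$, and so on. Let $[l_j(z),r_j(z)]$ be the interval of the cell of $\mathcal P_j$ containing $z$. Extract three independent uniform variables $U'_{\mathbf i},U''_{\mathbf i},U'''_{\mathbf i}$ from $U_{\mathbf i}$, and put
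$$V_{\mathbf i}=\lim_{j\to\infty}\big[l_j(Z_{\mathbf i})+U'_{\mathbf i}\,(r_j(Z_{\mathbf i})-l_j(Z_{\mathbf i}))\big].$$
The limit exists because the intervals are nested. Each term is uniform on $[0,1]$, hence so is $V_{\mathbf i}$. Moreover $Z_{\mathbf i}\in A$ implies $V_{\mathbf i}\in I(A)$, for every cell $A$ of every $\mathcal P_j$.

Choose $p$ and $p'$ with $(1-p)(1-c)<p'<p<1/2$, and define
$$Y_{\mathbf i}=\mathbb 1\{U'''_{\mathbf i}\le p\},\qquad X_{\mathbf i}=(1-Y_{\mathbf i})V_{\mathbf i}+Y_{\mathbf i}U''_{\mathbf i}.$$
Then $X$ is uniform and independent of $Y$. Consequently $L^*=p$ and
$$L_{\mathbf n,k}-L^*=(1-2p)\,m\{g_{\mathbf n,k}=1\}.\tag{8}$$

Take $\mathbf n=\mathbf n_j$ and $h=k_j/(2p'\hat{\mathbf n})$. Put
$$J_x=[x-h/2,x+h/2],\qquad f(x)=\frac{\#\{\mathbf i\in\mathcal I_{\mathbf n}:V_{\mathbf i}\in J_x\}}{\hat{\mathbf n}h}.$$
For $A\in\mathcal P_j$, let $O_A$ be the set of $x$ for which $J_x$ lies in the interior of $I(A)$. Its length is at least $\nu(A)-h$, and $\int_{O_A}f\le\nu_{\mathbf n}(A)$. With $O=\bigcup_AO_A$, we obtain
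$$\int_O(1-f)_+\,dx\ge\sum_{A\in\mathcal P_j}(\nu(A)-\nu_{\mathbf n}(A))_+-h|\mathcal P_j|.$$
By (7), the expectation of the right side is at least $3c-o(1)$. Since $(1-f)_+\le c+\mathbb 1\{f\le1-c\}$, for large $j$ we have
$$\int_O\mathbb P(f(x)\le1-c)\,dx\ge c.\tag{9}$$

For $x\in O$, let $M_y(x)$ count the sample points in $J_x$ with label $y$. Given all the $V_{\mathbf i}$, the count $M_0(x)$ is binomial with parameters $(\hat{\mathbf n}hf(x),1-p)$, and $M_1(x)$ is binomial with parameters $(\hat{\mathbf n},ph)$. On the event $\{f(x)\le1-c\}$, both variances are at most $\hat{\mathbf n}h$, which tends to infinity. Recall that $k_j/2=p'\hat{\mathbf n}h$. By Chebyshev's inequality, on that event,
$$M_0(x)<k_j/2<M_1(x)$$
holds with conditional probability at least $1/2$, for large $j$ and uniformly in $x$.

When these inequalities hold, the rule predicts 1 at $(x,u)$ for every $u$. Indeed, either all $k_j$ neighbors lie in $J_x$, and fewer than half have label 0, or the neighbors include all sample points of $J_x$, and more than half have label 1. By (8) and (9),
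$$\mathbb EL_{\mathbf n_j,k_j}-L^*\ge(1-2p)c/2$$
for large $j$. So (b) fails.

*(c) implies (d).* We use an exhaustion argument of the kind found in Nikishin [17]. Suppose that $(R_\kappa)$ fails for some $\epsilon$. Then there are distinct $\mathbf n_j\to\infty$ such that no set $G_{\mathbf n_j}$ of measure at least $1-\epsilon$ satisfies (3) with $K=j$.

For $\mathbf n=\mathbf n_j$, call $A$ *bad* if it violates the inequality in (3) with $K=j$. The left side of (3) is at most $2\nu(A)$, so a bad set has measure greater than $j\kappa/(2\hat{\mathbf n})$. Hence there is a maximal family of disjoint bad sets, and it has at most $2\hat{\mathbf n}/(j\kappa)$ members.

The complement of their union contains no bad set, so the union has measure greater than $\epsilon$. The bad sets together with this complement form a partition $\mathcal P_j$ with
$$\delta_{\mathbf n}(\mathcal P_j)\ge\epsilon^2,\qquad\kappa|\mathcal P_j|/\hat{\mathbf n}\le2/j+\kappa/\hat{\mathbf n}\to0.$$
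Taking the trivial partition for all other $\mathbf n$, we contradict (c).

*(d) implies (a).* Let $a=k/\hat{\mathbf n}$ and $h_w(z)=\iint H_a(w,(z,u,u'))\,du\,du'$. Given $Z$, the $\xi_{\mathbf i}$ are independent. By (4), for every $w$,
$$\mathbb E\Big(\pi_{\mathbf n}H_a(w)-\int h_w\,d\nu_{\mathbf n}\Big)^2\le\frac1{\hat{\mathbf n}a}=\frac1k.$$
Take $\epsilon$, $K$ and $G=G_{\mathbf n}$ as in $(R_\kappa)$. Since $\int h_w(z)\,m(dw)\le\gamma$,
$$\mathbb E\int\Big|\int_{G^c}h_w\,d(\nu_{\mathbf n}-\nu)\Big|\,m(dw)\le2\gamma\epsilon.$$
Now apply (3) to the sets $G\cap\{h_w>y\}$ and integrate over $0\le y\le1/a$. This gives
$$\mathbb E\Big|\int_Gh_w\,d(\nu_{\mathbf n}-\nu)\Big|\le\epsilon\int h_w\,d\nu+\frac{K\kappa}{\hat{\mathbf n}a}\le\epsilon+\frac{K\kappa}k.$$
Altogether, $\mathbb E\Delta_{\mathbf n,k}\le k^{-1/2}+(2\gamma+1)\epsilon+K\kappa/k$. As $\epsilon$ is arbitrary, (5) yields $\mathbb E\Delta_{\mathbf n,k}\to0$. Lemma 3 gives (a). □

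For the last two proofs, define
$$\mathcal V_K=\{(\mathbf n,k):\min_ln_l\ge K,\ K\le k\le\hat{\mathbf n}\},\qquad\Delta^*=\lim_{K\to\infty}\sup_{\mathcal V_K}\Delta_{\mathbf n,k}.$$
By Lemma 3, property (2) holds if $\Delta^*=0$ almost surely for both kernels. Note that at most $M^{N+1}$ pairs $(\mathbf n,k)$ satisfy $k\le\hat{\mathbf n}\le M$.

**Proof of Theorem 2** Split $\mathcal I_{\mathbf n}$ along the $t^N$ cosets of $t\mathbb Z^N$. Lemma 4 and the Cauchy–Schwarz inequality give
$$\mathbb E\Delta_{\mathbf n,k}\le2\sqrt{t^N/k}+40\gamma\alpha(t),$$
and (6) follows from Lemma 3.

For the almost sure statement, fix an integer $t$ with $\alpha:=\alpha(t)\le1/28$, a coset $\Lambda$ of $t\mathbb Z^N$, and $K\ge t$. For $v=(\mathbf n,k)\in\mathcal V_K$, the number $r_v$ of sites in $\Lambda\cap\mathcal I_{\mathbf n}$ satisfies
$$(2t)^{-N}\le r_v/\hat{\mathbf n}\le(2/t)^N.\tag{10}$$

*Step 1: statistics that can be read from either half of $\Lambda$.* For $C\subset\Lambda$ put
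$$F_v(C)=\frac1{2\gamma r_v}\Big\|\sum_{\mathbf i\in C\cap\mathcal I_{\mathbf n}}\big(H_{k/\hat{\mathbf n}}(\cdot,\xi_{\mathbf i})-\pi H_{k/\hat{\mathbf n}}\big)\Big\|_1\in[0,1].$$
Choose $C$ by tossing an independent fair coin at each site, and let $M_v=\mathbb E(F_v(C)\,|\,\xi)$. Jensen's inequality gives the first bound below. Lemma 4, applied for each fixed $C$, and (10) give the second:
$$F_v(\Lambda)\le2M_v,\qquad\mathbb EM_v\le e_K:=\sqrt{(2t)^N/K}+20\alpha.\tag{11}$$

Changing one coin changes $F_v(C)$ by at most $1/r_v$. Put $d_v=\hat{\mathbf n}^{-1/4}$. McDiarmid's inequality [16], applied to the coins given $\xi$, yields
$$\mathbb P(|F_v(C)-M_v|>d_v)\le2\exp\big(-2\sqrt{\hat{\mathbf n}}/(2t)^N\big).$$
The same bound holds for $\Lambda\setminus C$. Let $\tau_K$ be the sum of all these bounds over $\mathcal V_K$. Then $\tau_K\to0$, and we take $K$ so large that $\tau_K\le1/28$.

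By Fubini's theorem, there is a *deterministic* set $C$ for which the event
$$\Omega_0=\{|F_v(C)-M_v|\le d_v\text{ and }|F_v(\Lambda\setminus C)-M_v|\le d_v\text{ for all }v\in\mathcal V_K\}$$
has probability at least $1-\tau_K$. We fix this set.

*Step 2: from medians to quartiles.* For finite nonempty $J\subset\mathcal V_K$, let $M_J=\max_JM_v$ and $d_J=\max_Jd_v$. We claim that
$$\mathbb P(M_J>y)\le\tfrac12\quad\Longrightarrow\quad\mathbb P(M_J>y+4d_J)\le3\alpha+4\tau_K\le\tfrac14.\tag{12}$$
Consider the events
$$E'=\{\max_JF_v(C)>y+3d_J\},\qquad E''=\{\max_JF_v(\Lambda\setminus C)\le y+d_J\}.$$
They depend on finite sets of sites at distance at least $t$, and they cannot both occur on $\Omega_0$. Hence $\mathbb P(E')\mathbb P(E'')\le\alpha+\tau_K$.

The event $E''$ contains $\Omega_0\cap\{M_J\le y\}$, so $\mathbb P(E'')\ge1/3$. Therefore $\mathbb P(E')\le3(\alpha+\tau_K)$. The event $E'$ contains $\Omega_0\cap\{M_J>y+4d_J\}$, which proves (12).

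*Step 3: a maximal inequality.* Let $q(J)$ be the least $y$ with $\mathbb P(M_J>y)\le1/4$. The union bound and (12) give
$$q(J\cup J')\le\max\{q(J),q(J')\}+4d_{J\cup J'}.\tag{13}$$
By (11) and Markov's inequality, $q(\{v\})\le4e_K$.

Let $J_l=\{v\in\mathcal V_K:2^l\le\hat{\mathbf n}<2^{l+1}\}$. This set has at most $2^{(N+1)(l+1)}$ elements, and it is empty for $l<l_0=\lfloor\log_2K\rfloor$. For nonempty $J_l$, repeated halving and (13) give
$$q(J_l)\le4e_K+4(N+1)(l+1)2^{-l/4}.$$
Now merge the nonempty sets among $J_L,J_{L-1},\dots,J_{l_0}$, in this order. Adding $J_l$ costs at most $4\cdot2^{-l/4}$ in (13). So, for every large $L$,
$$q\Big(\bigcup_{l\le L}J_l\Big)\le4e_K+\omega_K,\qquad\text{where }\omega_K=4(N+2)\sum_{l\ge l_0}(l+1)2^{-l/4}.$$
Apply (12) once more and let $L\to\infty$. We obtain
$$\mathbb P\Big(\sup_{\mathcal V_K}M_v>4e_K+\omega_K+4K^{-1/4}\Big)\le3\alpha+4\tau_K.$$
Since $M_v\le1$, $\omega_K\to0$ and $e_K\to20\alpha$, it follows that
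$$\limsup_{K\to\infty}\ \mathbb E\sup_{\mathcal V_K}M_v\le83\alpha.$$

*Step 4: conclusion.* Indicate the coset by a superscript. By (10) and (11),
$$\Delta_{\mathbf n,k}\le4\gamma(2/t)^N\sum_\Lambda M_v^\Lambda.$$
There are $t^N$ cosets, so $\mathbb E\Delta^*\le332\cdot2^N\gamma\,\alpha(t)$. The variable $\Delta^*$ does not depend on $t$. Letting $t\to\infty$ gives $\Delta^*=0$ almost surely. □

**Proof of Theorem 3** Bounded convergence shows that (iii) implies (ii). Statement (ii) implies (i) by Theorem 1(c), with $\kappa=1$ and the partition $\{A,A^c\}$.

We use the Dunford–Zygmund ergodic theorem [15, Section 6.1]: the averages over $\mathcal I_{\mathbf n}$ of a bounded strictly stationary real field converge almost surely as $\mathbf n\to\infty$. The limit is the conditional expectation given the invariant σ-algebra. In particular, ergodicity implies (i).

Assume (i) and fix $t$. The conditional law of $\xi_{\mathbf i}$ given $\{\xi_{\mathbf j}:\mathbf j\in\mathbf i+t\mathbb Z^N,\ \mathbf j<\mathbf i\}$ is $Q_{\mathbf i}\otimes\lambda\otimes\lambda$. List the sites of $\mathcal I_{\mathbf n}$ in one coset in lexicographic order. Along this list, the functions
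$$\zeta_{\mathbf i}=H_a(\cdot,\xi_{\mathbf i})-(Q_{\mathbf i}\otimes\lambda\otimes\lambda)H_a,\qquad a=k/\hat{\mathbf n},$$
are martingale differences. By (4), they satisfy the bounds of Lemma 5.

Apply that lemma in each coset with $y=\hat{\mathbf n}^{3/4}$, and put $\bar Q_{\mathbf n}=\hat{\mathbf n}^{-1}\sum_{\mathcal I_{\mathbf n}}Q_{\mathbf i}$. We obtain
$$\Delta_{\mathbf n,k}\le2\sqrt{\gamma t^N/k}+t^N\hat{\mathbf n}^{-1/4}+\gamma\|\bar Q_{\mathbf n}-\nu\|$$
outside an event of probability at most $t^N\exp(-\sqrt{\hat{\mathbf n}}/(8\gamma^2))$. These probabilities are summable over all pairs $(\mathbf n,k)$ with $k\le\hat{\mathbf n}$. By the Borel–Cantelli lemma,
$$\Delta^*\le\gamma\limsup_{\mathbf n\to\infty}\|\bar Q_{\mathbf n}-\nu\|\quad\text{almost surely.}\tag{14}$$

It remains to bound the right side. Let $\mathcal C_j$ be nested finite partitions generating the σ-algebra of the state space. For a finite measure $Q$, put
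$$\Pi_jQ=\sum_{A\in\mathcal C_j,\ \nu(A)>0}Q(A)\,\nu(\cdot\,|A).$$
If $Q\ll\nu$, then $\|Q-\Pi_jQ\|\to0$ by martingale convergence. For any $Q$, this norm is at most $2\|Q\|$. The Lebesgue decomposition of $Q_{\mathbf 0}$ and the reverse Fatou lemma therefore give
$$\limsup_{j\to\infty}\mathbb E\|Q_{\mathbf 0}-\Pi_jQ_{\mathbf 0}\|\le2s(t).\tag{15}$$
Since $\Pi_j\nu=\nu$,
$$\|\bar Q_{\mathbf n}-\nu\|\le\frac1{\hat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\|Q_{\mathbf i}-\Pi_jQ_{\mathbf i}\|+\sum_{A\in\mathcal C_j}|\bar Q_{\mathbf n}(A)-\nu(A)|.\tag{16}$$

The field $\{Q_{\mathbf i}\}$ is stationary under all shifts of $\mathbb Z^N$. So the first term in (16) converges almost surely to a variable with mean $\mathbb E\|Q_{\mathbf 0}-\Pi_jQ_{\mathbf 0}\|$.

Each $\bar Q_{\mathbf n}(A)$ also converges almost surely. By orthogonality of martingale differences within each coset, $\mathbb E(\nu_{\mathbf n}(A)-\bar Q_{\mathbf n}(A))^2\le t^N/\hat{\mathbf n}$. In view of (i), the limit of $\bar Q_{\mathbf n}(A)$ is $\nu(A)$. So the second term in (16) tends to zero almost surely.

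Combining (14)–(16) gives $\mathbb E\Delta^*\le2\gamma s(t)$ for every $t$. Since $\inf_ts(t)=0$, we have $\Delta^*=0$ almost surely, which proves (iii). □

## References

1. M.-S. Ahmed, M. N'diaye, M. K. Attouch, and S. Dabo-Niang. k-nearest neighbors prediction and classification for spatial data. arXiv:1806.00385, 2018.
2. R. Bhattacharjee, G. So, and S. Dasgupta. Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. *Advances in Neural Information Processing Systems*, 38, 2025.
3. S. Bouka. Spatial functional k-nearest-neighbour regression under polynomial dependence. arXiv:2610.02921, 2026.
4. R. C. Bradley. A caution on mixing conditions for random fields. *Statistics & Probability Letters*, 8:489–491, 1989.
5. R. C. Bradley. On the spectral density and asymptotic normality of weakly dependent random fields. *Journal of Theoretical Probability*, 5:355–373, 1992.
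6. R. C. Bradley. Equivalent mixing conditions for random fields. *The Annals of Probability*, 21:1921–1926, 1993.
7. W. Bryc and W. Smoleński. Moment conditions for almost sure convergence of weakly correlated random variables. *Proc. Amer. Math. Soc.*, 119:629–635, 1993.
8. H. Dehling and W. Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. *The Annals of Probability*, 10:689–701, 1982.
9. L. Devroye, L. Györfi, A. Krzyżak, and G. Lugosi. On the strong universal consistency of nearest neighbor regression function estimates. *The Annals of Statistics*, 22:1371–1385, 1994.
10. L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, New York, 1996.
11. Y. Gao, Y. Hou, and Z. Lin. Nearest-neighbor radii under dependent sampling. arXiv:2605.14343, 2026.
12. L. Györfi. Strongly consistent density estimate from ergodic sample. *Journal of Multivariate Analysis*, 11:81–84, 1981.
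13. S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *Journal of Machine Learning Research*, 22, 2021.
14. A. Irle. On consistency in nonparametric estimation under mixing conditions. *Journal of Multivariate Analysis*, 60:123–147, 1997.
15. U. Krengel. *Ergodic Theorems.* De Gruyter, Berlin, 1985.
16. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press, 1989.
17. E. M. Nikishin. Resonance theorems and superlinear operators. *Russian Mathematical Surveys*, 25(6):125–187, 1970.
18. A. B. Nobel. Limits to classification and regression estimation from ergodic processes. *The Annals of Statistics*, 27:262–273, 1999.
19. E. Rio. *Théorie asymptotique des processus aléatoires faiblement dépendants.* Springer, Berlin, 2000.
20. C. J. Stone. Consistent nonparametric regression. *The Annals of Statistics*, 5:595–645, 1977.
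21. A. Younso, Z. Kanaya, and N. Azhari. Consistency of the k-nearest neighbor classifier for spatially dependent data. *Communications in Mathematics and Statistics*, 11, 2023.
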